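# Identifying the spectral density scale by scale in the wavelet domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet tests for a change in a time series usually examine each scale through its variance, and these variances do not determine the spectrum. We ask whether the full autocovariances of the separate scales determine it, when all dependence between scales is discarded.

We show that they do. For every real, compactly supported orthonormal wavelet with at least $K$ vanishing moments, the within-scale spectral densities determine the generalized spectral density of a real $K$-th order difference stationary process. No smoothness is assumed, and no scale can be left out. For Daubechies wavelets we give an inversion formula for uniformly Lipschitz data. We also find every process in this class whose coefficients are white at all scales: white noise and, for the Haar wavelet only, the ARIMA(0,1,1) processes.

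Discarding the dependence between scales has a statistical price. Consider a break, in the middle half of $n$ observations, between two stationary Gaussian processes with spectral densities in a Hölder ball of order $s$. For Daubechies wavelets, the smallest change in supremum norm that can be detected uniformly by tests whose level rests only on the laws of the separate scales is of order $n^{-s/(2s+3)}$. Using the scales jointly gives $(\log n/n)^{s/(2s+1)}$.

## 1 Introduction

Slow fluctuations in a long record may come from long-range dependence or from a structural change, and wavelets are often used to tell the two apart. Flandrin (1992) and Tewfik and Kim (1992) showed that the wavelet coefficients of fractional Brownian motion are only weakly correlated. Whitcher et al. (2002) treated the coefficients at each scale as white noise and applied to them the CUSUM of squares test of Inclán and Tiao (1994). Moulines, Roueff and Taqqu (2007) computed the exact spectral densities within and between scales. Kouamo, Moulines and Roueff (2011) used these to correct the normalization. Their W2-CUSUM test detects a change in the spectrum through the resulting change in the wavelet variances.

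We work with the processes of the last paper. Write $\Delta X_t=X_t-X_{t-1}$. A real process $X$ is *$K$-th order difference stationary with generalized spectral density $f$* if $\Delta^KX$ is covariance stationary with spectral density $|1-e^{-i\lambda}|^{2K}f(\lambda)$. The function $f$ is nonnegative and even. If the wavelet has at least $K$ vanishing moments, the coefficients at scale $j$ form a stationary sequence. We denote its spectral density by $D_jf$. The wavelet variance is $\sigma_j^2=\int_{-\pi}^{\pi}D_jf$.

Our question is which changes can be seen at all when the scales are examined one at a time.

> Does the sequence $D_1f,D_2f,\dots$ determine $f$?

For ideal band-pass filters it does, because each scale reproduces one octave of $f$. For filters of finite length, decimation mixes $2^j$ values of $f$ into each value of $D_jf$. Any finite set of scales then leaves an infinite-dimensional ambiguity.

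Several authors have studied related questions. Greenhall (1998) showed that the Allan variance, which is a Haar wavelet variance, does not determine the spectrum. Nason, von Sachs and Kroisandt (2000) obtained identifiability from variances within a model that has one parameter per scale. Cambanis and Houdré (1995) and Averkamp and Houdré (2000) characterized second-order properties of a process through those of its wavelet transform. Craigmile and Percival (2005) studied the covariances within and between scales as the filter length tends to infinity. Closest in spirit, Jentsch and Kirch (2016) showed that resynthesizing a series without the dependence between scales distorts its statistics, even when the dependence within each scale is kept. To our knowledge, the question above has not been considered for a fixed finite filter.

Theorem 1 answers it positively for every real, compactly supported orthonormal wavelet and every measurable $f$. In particular, the covariances between scales are determined by those within scales. The proof shows that an invisible perturbation would force a rational solution of a functional equation. Such a solution exists only for the Haar wavelet, where it is an odd function.

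This result also settles when the uncorrected test of Whitcher et al. has the right level. Theorem 3 shows that the coefficients are white at every scale in just two cases: white noise, and ARIMA(0,1,1) processes analysed with the Haar wavelet. The second case is the discrete form of a known property of Brownian motion (Flandrin, 1992). What is new is that the list is complete.

Identifiability does not imply that nothing is lost in finite samples. Under the Gaussian and Hölder assumptions stated in the abstract, Theorem 4 gives the exact detection rate for tests that treat the Daubechies scales separately. The lower bound holds for every compactly supported orthonormal wavelet, and comes from changes located near the edge of the first octave.

Section 2 introduces the wavelet setting. Section 3 treats identification, first for general wavelets and then, with an inversion formula, for Daubechies wavelets. Section 4 concerns the level of the uncorrected test, and Section 5 the power of tests that treat the scales separately. Section 6 gives examples showing the limits of Theorem 1.

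## 2 The within-scale spectral densities of difference stationary processes

Functions of the frequency are $2\pi$-periodic and are identified when equal almost everywhere. We also regard trigonometric polynomials and their ratios as rational functions of $z=e^{i\lambda}$. A spectral density $f$ corresponds to the autocovariances $\int_{-\pi}^{\pi}e^{il\lambda}f(\lambda)\,d\lambda$.

**The wavelet setting.** Throughout, $\phi$ and $\psi$ are the real, compactly supported scaling function and wavelet of an orthonormal multiresolution analysis. Let $m_0$ be the low-pass filter, with $m_0(0)=1$, and put
$$u=|m_0|^2,\qquad v=2u-1,\qquad r=u/v .$$
We use the following facts (Daubechies, 1992, Chapter 6).

- **(W1)** $u$ is an even trigonometric polynomial of degree $N\ge1$, with $0\le u\le1$, $u(0)=1$ and $u(\lambda)+u(\lambda+\pi)=1$.
- **(W2)** The zero of $u$ at $\pi$ has order $2M$, where $M\ge1$ is the number of vanishing moments of $\psi$.
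- **(W3)** (Cohen's criterion.) The only cycle of the map $\lambda\mapsto2\lambda \bmod 2\pi$ on which $u$ is identically $1$ is $\{0\}$.

By (W1), $v(\lambda+\pi)=-v(\lambda)$, $v(\pm\pi/2)=0$ and $r(\lambda)+r(\lambda+\pi)=1$. The Haar wavelet is the case $N=1$, that is, $v=\cos\lambda$.

**The discrete wavelet transform.** Let $W_{j,k}$, $j\ge1$, $k\in\mathbb Z$, be the coefficients obtained by applying the pyramidal algorithm to $X$. They are the scalar products of $X$ with orthonormal vectors of $\ell^2(\mathbb Z)$. At scale $j$ these vectors have length $(2^j-1)N+1$ and are translates of one another by multiples of $2^j$. For any measurable function $g$, define
$$
\begin{aligned}
Lg(2\lambda)&=u(\lambda)g(\lambda)+(1-u(\lambda))\,g(\lambda+\pi),\\
Gg(2\lambda)&=(1-u(\lambda))\,g(\lambda)+u(\lambda)g(\lambda+\pi).
\end{aligned}\tag{1}
$$
Here $L$ is the usual transfer operator of the filter. Both operators fix constants, preserve evenness and positivity, and do not increase the supremum norm.

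Suppose that $K\le M$, and let $H_j$ be the transfer function at scale $j$. By Moulines, Roueff and Taqqu (2007, Corollary 1), the spectral density of $(W_{j,k})_k$ at $\xi$ is the sum of $2^{-j}|H_j(\lambda)|^2f(\lambda)$ over the solutions of $2^j\lambda=\xi \bmod 2\pi$. Since
$$2^{-j}|H_j(\lambda)|^2=\big(1-u(2^{j-1}\lambda)\big)\prod_{k=0}^{j-2}u(2^k\lambda),$$
this density is
$$D_jf=GL^{j-1}f.\tag{2}$$
We take (2) as the definition of $D_j$ on all measurable functions.

**Inversion of one step.** Adding and subtracting the two lines of (1) gives
$$(Lg+Gg)(2\lambda)=g(\lambda)+g(\lambda+\pi),\qquad (Lg-Gg)(2\lambda)=v(\lambda)\big(g(\lambda)-g(\lambda+\pi)\big).\tag{3}$$
The system (1) has determinant $v$, which has finitely many zeros. Hence, for measurable $a$ and $b$,
$$Lg=a\ \text{ and }\ Gg=b\quad\Longleftrightarrow\quad g(\lambda)=r(\lambda)a(2\lambda)+(1-r(\lambda))\,b(2\lambda).\tag{4}$$
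Put $\Pi_0=1$ and $\Pi_j(\lambda)=\prod_{k=0}^{j-1}r(2^k\lambda)$. Iterating (4) yields, for every $J\ge1$,
$$g(\lambda)=\sum_{j=1}^J(\Pi_{j-1}-\Pi_j)(\lambda)\,D_jg(2^j\lambda)+\Pi_J(\lambda)\,L^Jg(2^J\lambda).\tag{5}$$

**Daubechies wavelets.** For the Daubechies wavelets with $M\ge1$ vanishing moments, whatever the choice of phase,
$$v(\lambda)=\int_0^{\cos\lambda}(1-x^2)^{M-1}dx\Big/\int_0^1(1-x^2)^{M-1}dx .$$

**Lemma 1.** *For a Daubechies wavelet, $j\ge0$, $|\lambda|\le\pi$ and $\sin 2^j\lambda\ne0$, the number $\Pi_j(\lambda)$ is finite and nonzero, and*
$$|\Pi_j(\lambda)|\le\frac{\min(1,\,2^{1-j}/|\lambda|)}{|\cos2^{j-1}\lambda|},\tag{6}$$
$$\left|\frac{\Pi_j'(\lambda)}{\Pi_j(\lambda)}\right|\le \frac{C\,2^j}{|\sin2^j\lambda|},\tag{7}$$
*where $C$ depends only on $M$. The right side of (7) is nondecreasing in $j$.*

*Proof.* The function $(1-x^2)^{M-1}$ is nonincreasing on $[0,1]$, so $v/\cos\lambda\ge1$. Since $|v|\le1$,
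$$|r|=\tfrac12\left|1+\frac1v\right|\le\tfrac12\left|1+\frac1{\cos\lambda}\right|=\left|\frac{\tan\lambda}{2\tan(\lambda/2)}\right| .$$
The product telescopes to $|\Pi_j|\le|\tan2^{j-1}\lambda|/|2^j\tan(\lambda/2)|$, which implies (6).

Next, $u/\cos^{2M}(\lambda/2)$ and $v/\cos\lambda$ are smooth, positive and periodic. Write their ratio as $e^{\rho}$. Telescoping again,
$$\Pi_j(\lambda)=\frac{\tan2^{j-1}\lambda}{2^j\tan(\lambda/2)}\left(\frac{\sin2^{j-1}\lambda}{2^j\sin(\lambda/2)}\right)^{2M-2}\exp\sum_{k=0}^{j-1}\rho(2^k\lambda).$$
The logarithmic derivative is therefore bounded by a constant times $2^j/|\sin2^j\lambda|+1/|\sin\lambda|+2^j$. The inequality $|\sin2x|\le2|\sin x|$ gives both (7) and the monotonicity. ∎

## 3 Identification of the generalized spectral density

### 3.1 The general case

Let $\mathcal N$ be the space of complex-valued measurable functions $g$ such that $D_jg=0$ for all $j\ge1$. No integrability is required.

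**Theorem 1.** *For the Haar wavelet, $\mathcal N$ is spanned by $\cot(\lambda/2)$. For every other real, compactly supported orthonormal wavelet, $\mathcal N=\{0\}$.*

*In all cases $\mathcal N$ contains no nonzero even function. Hence two generalized spectral densities with $D_jf_1=D_jf_2$ for all $j\ge1$ are equal almost everywhere.*

**Remark 1.** For $K\le M$, every change in $f$ therefore changes $\operatorname{Cov}(W_{j,0},W_{j,l})$ for some scale $j$ and lag $l$. If $\Delta^KX$ is centered and Gaussian, the laws of the separate scales determine their joint law.

**Remark 2.** Steps 2 and 3 below prove a regularity statement of the type introduced by Livšic (1972), for a function with logarithmic singularities. The use of the central limit theorem to pass from a measurable to a square integrable solution is classical, and rests on Kac (1946) and Gordin (1969).

*Proof.* Suppose that $\mathcal N$ contains a nonzero function $g$. We show that $\mathcal N$ is one-dimensional and that the wavelet is Haar.

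**Step 1.** We derive a functional equation. By (5), $g(\lambda)=\Pi_J(\lambda)L^Jg(2^J\lambda)$ for all $J$. Thus the zero set of $g$ is invariant, up to null sets, under every rotation by $2\pi2^{-J}$. A set with this property has zero or full measure, because the nonconstant Fourier coefficients of its indicator vanish. So $g\neq0$ almost everywhere.

If $\tilde g\in\mathcal N$, the ratio $\tilde g/g$ is invariant under the same rotations, and is therefore constant. Hence $\dim\mathcal N=1$. Since $Lg\in\mathcal N$, there is a constant $c$ with $Lg=cg$. By (4), $c\ne0$ and
$$g(\lambda)=c\,r(\lambda)\,g(2\lambda).\tag{8}$$

**Step 2.** We translate (8) into a condition on the Fourier coefficients of $\ell=\log|cr|$.

As a function of $z$, $u$ has poles at $0$ and $\infty$. So $r$ takes the value $1/2$ at both points, and
$$r=\tfrac12\prod_{\zeta\in\mathbb C^*}(1-z/\zeta)^{q(\zeta)},$$
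where $q$ is integer-valued with finite support. Since $r$ is real on the unit circle, $q(1/\bar\zeta)=q(\zeta)$. Put $\varrho(\zeta)=2$ for $|\zeta|<1$ and $\varrho(\zeta)=1$ for $|\zeta|=1$. On the circle,
$$\ell=\text{const}+\sum_{0<|\zeta|\le1}\varrho(\zeta)q(\zeta)\log|1-\zeta/z| .$$
Thus $\ell\in L^2$, and its coefficient of $z^{-l}$ is
$$\hat\ell(-l)=-\frac1{2l}\sum_{0<|\zeta|\le1}\varrho(\zeta)q(\zeta)\zeta^l,\qquad l\ge1.\tag{9}$$

Take $\lambda$ uniformly distributed on the circle. Doubling preserves this law and is ergodic. By (8), the sums
$$\sum_{k<m}\ell(2^k\lambda)=\log|g(\lambda)|-\log|g(2^m\lambda)|$$
are bounded in probability. The ergodic theorem then shows that $\ell$ has mean zero.

Define $P$ by $Pa(2\lambda)=\frac12(a(\lambda)+a(\lambda+\pi))$, so that $\widehat{Pa}(l)=\hat a(2l)$. By (9), $\|P^k\ell\|_2=O(2^{-k})$, and $\Phi=\sum_{k\ge0}P^k\ell$ converges in $L^2$. With $\eta(\lambda)=\frac12(\Phi(\lambda)-\Phi(\lambda+\pi))$ we have
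$$\ell(\lambda)=\eta(\lambda)+P\Phi(2\lambda)-P\Phi(\lambda).$$
Hence the sums $\sum_{k<m}\eta(2^k\lambda)$ are also bounded in probability.

Now $\eta(\lambda+\pi)=-\eta(\lambda)$, so $\eta(2^k\lambda)$ has conditional mean zero given $2^{k+1}\lambda \bmod 2\pi$. Read backwards, these variables form a stationary, ergodic, square integrable martingale difference sequence. The central limit theorem of Billingsley (1961) states that their sum divided by $\sqrt m$ converges in law to $N(0,\mathbb E\eta^2)$. It follows that $\eta=0$. The odd Fourier coefficients of $\Phi$ therefore vanish:
$$\sum_{k\ge0}\hat\ell(-2^kl)=0\qquad\text{for all odd }l\ge1.\tag{10}$$

**Step 3.** We construct a rational solution of an equation of the form (8). Define
$$\nu(\zeta)=\sum_{k\ge0}2^{-k}\sum_{\xi:\ \xi^{2^k}=\zeta}q(\xi),\qquad\zeta\in\mathbb C^* .$$
This function is absolutely summable, satisfies $\nu(1/\bar\zeta)=\nu(\zeta)$, and is supported on the orbits of finitely many points under squaring. For $0<|\zeta|\le1$ put $\delta(\zeta)=\varrho(\zeta)(\nu(\zeta)-\nu(-\zeta))$. Then
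$$\sum_{0<|\zeta|\le1}\delta(\zeta)\zeta^l=0\qquad\text{for all }l\ge0 .$$
For odd $l$ this follows from (9) and (10). For even $l$ it holds because $\delta$ is odd.

We claim that $\delta=0$. The set of moduli of points in its support can accumulate only at $0$. If the support is nonempty, it therefore contains a point $\zeta_0$ of largest modulus. Divide the last display by $\zeta_0^l$ and average over $0\le l<m$. By dominated convergence the average tends to $\delta(\zeta_0)\ne0$, a contradiction.

Thus $\nu(-\zeta)=\nu(\zeta)$ on the punctured closed disc, and by reflection on all of $\mathbb C^*$. The definition of $\nu$ now gives
$$\nu(\zeta^2)=q(\zeta^2)+\tfrac12\big(\nu(\zeta)+\nu(-\zeta)\big)=q(\zeta^2)+\nu(\zeta).$$
So the absolutely summable function $\omega=q-\nu$ satisfies
$$q(\zeta)=\omega(\zeta)-\omega(\zeta^2).$$
In particular, $\omega$ has the same fractional part at $\zeta$ and at all the $2^k$-th roots of $\zeta$, $k\ge1$. There are infinitely many such roots, so summability forces $\omega$ to be integer-valued. It then has finite support.

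Set $R(z)=\prod_\zeta(1-z/\zeta)^{\omega(\zeta)}$. The rational functions $R(z)/R(z^2)$ and $2r(z)$ have the same order at every point of $\mathbb C^*$, and both equal $1$ at $z=0$. Hence
$$R(z)=2r(z)R(z^2).\tag{11}$$

**Step 4.** We identify the filter. From (11), $r(z)+r(-z)=1$ and $2r-1=1/v$, we obtain
$$R(z)+R(-z)=2R(z^2),\qquad v(z)=\frac{R(z)+R(-z)}{R(z)-R(-z)}.$$
Let $S$ be the set of poles of $R$ in $\mathbb C^*$. By the first identity, every point of $S$ is the square of a point of $S$. Since $S$ is finite, squaring permutes it. So $S$ is a union of cycles on the unit circle, and $\zeta\in S$ implies $-\zeta\notin S$. The second identity then gives $v=1$ on $S$. By (W3), $S\subset\{1\}$.

At $z=1$ we have $r=1$, so (11) gives $2^{-\omega(1)}=2$, and $R$ has a simple pole there. At infinity $2r=1$, so (11) shows that $R$ is finite there. Consequently $R(z)=(1+\beta z)/(1-z)$ with $\beta\ne-1$, and
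$$v(z)=\frac{z^{-1}+\beta z}{1+\beta}.$$
Since $v$ is even in $\lambda$, we get $\beta=1$ and $v=\cos\lambda$. The wavelet is Haar.

Conversely, for the Haar wavelet $g=\cot(\lambda/2)$ satisfies $g(\lambda)=2r(\lambda)g(2\lambda)$. By (4), $Gg=0$ and $Lg=2g$, so $g\in\mathcal N$. By Step 1 it spans $\mathcal N$. ∎

### 3.2 The Daubechies case

We next ask which sequences of functions can occur as $(D_jg)_{j\ge1}$. For Lipschitz data there is exactly one constraint for each pair of adjacent scales.

**Theorem 2.** *Consider a Daubechies wavelet. Let $d_1,d_2,\dots$ be real, even, periodic functions with $\Lambda=\sup_j(\|d_j\|_\infty+\operatorname{Lip}d_j)<\infty$. There is a bounded measurable $g$ with $D_jg=d_j$ for all $j\ge1$ if and only if*
$$d_j(\pi)=d_{j+1}(0)\qquad\text{for all }j\ge1.\tag{12}$$
*In that case $g$ is unique and even, $\|g\|_\infty\le41\Lambda$, and almost everywhere*
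$$g(\lambda)=d_1(2\lambda)+\sum_{j\ge1}\Pi_j(\lambda)\big[d_{j+1}(2^{j+1}\lambda)-d_j(2^j\lambda)\big].\tag{13}$$

**Remark 3.** If (12) holds and $\Lambda\le1/41$, then $1+g$ is a spectral density. So every sufficiently small Lipschitz perturbation of flat within-scale spectra that satisfies (12) is realized by a stationary process.

*Proof.* Let $g$ be bounded. The second identity in (3), applied to $L^{j-1}g$ near $\pi/2$, gives
$$L^jg(\pi+t)-D_jg(\pi+t)=O(|t|).$$
By (1) and (W2), $D_{j+1}g(2t)-L^jg(\pi+t)=O(t^2)$. Hence (12) is necessary. Uniqueness follows from Theorem 1, since $\cot(\lambda/2)$ is unbounded.

Assume (12). The function $x\mapsto d_{j+1}(2x)-d_j(x)$ is $3\Lambda$-Lipschitz and vanishes at $\pi$, so its modulus is at most $3\pi\Lambda|\cos(x/2)|$. By (6), the $j$-th term of the series in (13) is at most $3\pi\Lambda\,2^{1-j}/|\lambda|$ in modulus. The series thus converges almost everywhere, and its sum is even.

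To bound it, let $J\ge1$ be the smallest integer with $2^J|\lambda|>1$. The terms with $j\ge J$ contribute at most $12\pi\Lambda$. Summation by parts writes the rest of (13) as
$$\sum_{j=1}^{J-1}(\Pi_{j-1}-\Pi_j)(\lambda)\,d_j(2^j\lambda)+\Pi_{J-1}(\lambda)\,d_J(2^J\lambda).$$
Since $r\ge1$ on $[-1,1]$, (6) gives $1=\Pi_0\le\dots\le\Pi_{J-1}\le1/\cos(1/2)<2$. This expression is therefore at most $3\Lambda$ in modulus, and $\|g\|_\infty\le41\Lambda$.

Finally, let $g_i$ be the function (13) built from the sequence $d_{i+1},d_{i+2},\dots$, so that $g_0=g$. From $\Pi_j(\lambda)=r(\lambda)\Pi_{j-1}(2\lambda)$ we get
$$g_i(\lambda)=r(\lambda)g_{i+1}(2\lambda)+(1-r(\lambda))\,d_{i+1}(2\lambda).$$
By (4), $Lg_i=g_{i+1}$ and $Gg_i=d_{i+1}$. Hence $D_jg=d_j$ for all $j$. ∎

## 4 Level of the uncorrected CUSUM statistic

Call scale $j$ *white* if $D_jf$ is constant.

**Theorem 3.** *Consider any real, compactly supported orthonormal wavelet. Let $X$ be $K$-th order difference stationary, $K\le M$, with generalized spectral density $f$.*

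*(i) If $K<M$ and the scales $j$ and $j+1$ are both white, then $\sigma_j^2=\sigma_{j+1}^2$.*

*(ii) All scales $j\ge1$ are white if and only if either $f$ is constant, or the wavelet is Haar and $f=a+b/\sin^2(\lambda/2)$ for some constants $a$ and $b$.*

The nonnegative functions of the second form are the generalized spectral densities of the ARIMA(0,1,1) processes.

*Proof.* All estimates hold outside a null set, which we take invariant under doubling, halving and rotation by $\pi$.

**Step 1.** Suppose that $D_jf=c_j$ and $D_{j+1}f=c_{j+1}$ are constant. By (1) and positivity,
$$0\le L^{j-1}f\le c_j/(1-u).$$
So $L^{j-1}f$ is bounded near $\pm\pi/2$, and (3) gives $L^jf(\pi+t)=c_j+O(|t|)$. We insert this in the identity
$$(1-u(t))L^jf(t)+u(t)L^jf(\pi+t)=c_{j+1}.$$
By (W2), $1-u(t)=\kappa t^{2M}(1+O(t^2))$ with $\kappa>0$. Therefore
$$\kappa\,t^{2M}L^jf(t)=c_{j+1}-c_j+O(|t|).\tag{14}$$

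Since $|1-e^{2i\lambda}|\le2|1-e^{i\lambda}|$, the operator $L$ preserves integrability against $|1-e^{i\lambda}|^{2K}$. For $K<M$ this is compatible with (14) only if $c_{j+1}=c_j$. This proves (i).

**Step 2.** Suppose now that all scales are white. By (3), $L^{j+1}f(2t)=L^jf(t)+O(1)$ as $t\to0$. Comparing (14) for $j$ and $j+1$ gives
$$c_{j+2}-c_{j+1}=4^M(c_{j+1}-c_j),\qquad j\ge1 .$$
So $c=c_{j+1}-4^Mc_j$ does not depend on $j$. The even function $Lf-4^Mf-c$ thus belongs to $\mathcal N$, and vanishes by Theorem 1. With (3) and (14), this yields
$$f(\lambda)+f(\lambda+\pi)=4^Mf(2\lambda)+c+c_1,\qquad f(t)=b\,t^{-2M}+O(|t|^{1-2M})$$
for some constant $b$.

**Step 3.** The function $F(\lambda)=\sum_{k\in\mathbb Z}(\lambda+2\pi k)^{-2M}$ satisfies $F(\lambda)+F(\lambda+\pi)=4^MF(2\lambda)$. Put $a=(c+c_1)/(2-4^M)$ and $E=f-a-bF$. Then
$$E(\lambda)+E(\lambda+\pi)=4^ME(2\lambda),\qquad E(t)=O(|t|^{1-2M}).\tag{15}$$
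Since $0\le f\le c_1/(1-u)$, the function $E$ is locally bounded off the finite set $\{u=1\}$, and in particular near $\pi$. Iterating (15),
$$E(t)=4^{-Mk}E(2^{-k}t)+\sum_{i=1}^k4^{-Mi}E(\pi+2^{-i}t).$$
For fixed $t$ the first term is $O(2^{-k})$. Letting $k\to\infty$ shows that $E$ is bounded near $0$.

Let $S\subset\{u=1\}\setminus\{0\}$ be the set of points near which $E$ is not essentially bounded. By (15), each point of $S$ is the double of a point of $S$. So $S$ is a union of cycles, and is empty by (W3). Thus $E$ is bounded, and (15) gives $4^M\|E\|_\infty\le2\|E\|_\infty$. Hence $f=a+bF$.

**Step 4.** If $b=0$, then $f$ is constant. Otherwise $GF$ is constant, and (3) gives
$$v(\lambda)\big(F(\lambda)-F(\lambda+\pi)\big)=4^MF(2\lambda)-\text{const}.$$
Differentiating the identity $\sum_k(\lambda+2\pi k)^{-2}=-z/(1-z)^2$ shows that $F$ is a rational function of $z$. Near $z=0$ it is a nonzero multiple of $\sum_{k\ge1}k^{2M-1}z^k$. The bracket on the left therefore has a simple zero at $z=0$, while the right side is finite there. So $v$ has degree one. The wavelet is Haar, $M=1$, and $F=1/(4\sin^2(\lambda/2))$.

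For the converse, constants are fixed by $L$ and $G$. For the Haar wavelet, $F_0=1/\sin^2(\lambda/2)$ satisfies $GF_0=2$ and $LF_0=4F_0-2$. ∎

Given $n_j$ coefficients at scale $j$, the uncorrected test rejects when
$$T_j=\sqrt{\frac{n_j}2}\,\max_{k\le n_j}\left|\frac{\sum_{i\le k}W_{j,i}^2}{\sum_{i\le n_j}W_{j,i}^2}-\frac k{n_j}\right|$$
exceeds the $(1-\alpha)$-quantile of $\sup|B^0|$, where $B^0$ is a Brownian bridge.

**Corollary 1.** *In the setting of Theorem 3, let $\Delta^KX$ be centered and Gaussian, with $f\ne0$ and every $D_jf$ square integrable. Then the asymptotic level of the uncorrected test is at least $\alpha$ at every scale. It equals $\alpha$ at all scales exactly in the two cases of Theorem 3(ii). If $K<M$ and $\sigma_j^2\ne\sigma_{j+1}^2$, it exceeds $\alpha$ at scale $j$ or at scale $j+1$.*

*Proof.* The autocovariances $\gamma_j(l)$ at scale $j$ are square summable. By the functional Breuer–Major theorem (Nourdin and Nualart, 2020), the process $n_j^{-1/2}\sum_{i\le n_jt}(W_{j,i}^2-\sigma_j^2)$ converges to a Brownian motion with variance $2\sum_l\gamma_j(l)^2$. For smooth densities this limit is the basis of the correction of Kouamo, Moulines and Roueff (2011). It follows that $T_j$ converges in law to $\tau_j\sup|B^0|$, where
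$$\tau_j^2=2\pi\int(D_jf)^2\Big/\Big(\int D_jf\Big)^2 .$$
By the Cauchy–Schwarz inequality $\tau_j\ge1$, with equality exactly when scale $j$ is white. Theorem 3 completes the proof. ∎

## 5 Power of tests that treat the scales separately

Fix $s>0$ and $B\ge2$. Let $\mathcal F$ be the set of nonnegative, even, periodic functions whose Hölder norm of order $s$, which includes the supremum norm, is at most $B$. We observe $X_1,\dots,X_n$ and consider the following hypotheses.

- $\mathcal H_0$: $X$ is a centered stationary Gaussian process with spectral density in $\mathcal F$.
- $\mathcal H_1(\varepsilon)$: for some $k\in[n/4,3n/4]$, $X_t=X^{(1)}_t$ for $t\le k$ and $X_t=X_t^{(2)}$ for $t>k$. Both processes satisfy $\mathcal H_0$, their dependence is arbitrary, and their spectral densities satisfy $\|f_1-f_2\|_\infty\ge\varepsilon$.

Let $\mathbf W_j$ be the vector of the coefficients at scale $j$ whose filters are supported in $\{1,\dots,n\}$. It has $n_j\le2^{-j}n$ entries.

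We call a test based on $(\mathbf W_j)_{j\ge1}$ *scalewise of level $\alpha$* if its level holds however the scales are coupled. That is, for every process in $\mathcal H_0$, it rejects with probability at most $\alpha$ under every joint law that gives each $\mathbf W_j$ the law it has under that process. Bonferroni combinations of single-scale tests are examples.

We need two standard facts. Below, $C$ denotes constants depending only on the wavelet, $s$ and $B$.

First, let $I(\xi)=(2\pi m)^{-1}|\sum_{t=1}^mY_te^{-it\xi}|^2$ be the periodogram of a centered stationary Gaussian sequence with spectral density $D\le B$. Let $\mathcal K_m$ be the Fejér kernel, and let $w$ be a real function with total variation $V(w)$. Then
$$\mathbb E\!\int wI=\int(\mathcal K_m*w)D,\qquad \operatorname{Var}\!\int wI\le\frac{C\|w\|_2^2}m,\qquad\|\mathcal K_m*w-w\|_1\le\frac{C\,V(w)\log(m+1)}m.\tag{16}$$
Indeed, $\int wI$ is a quadratic form in a standard Gaussian vector, whose matrix has Frobenius norm at most $C\|w\|_2/\sqrt m$ and operator norm at most $C\|w\|_\infty/m$. The last bound in (16) follows from $\|w(\cdot+t)-w\|_1\le|t|V(w)$.

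Second, let $g=f_1-f_2$ with $f_1,f_2\in\mathcal F$, and let $h\le1$. There is a constant $C_0$ with the following property.

**(O)** If $\|g\|_\infty\ge C_0h^s$, then within distance $2\pi h$ of a maximum point of $|g|$, the function $g$ keeps its sign and $|g|\ge\|g\|_\infty/2$.

For $s\le1$ this is the Hölder condition. For $s>1$ it follows from the interpolation inequality $\|g'\|_\infty\le C\|g\|_\infty^{1-1/s}$, valid on a Hölder ball.

### 5.1 Power when the scales are taken separately

**Theorem 4.** *Let $\alpha,\beta\in(0,1)$ and $\varepsilon_n=n^{-s/(2s+3)}$. There are constants $c_*,C_*>0$, depending only on the wavelet, $s$, $B$, $\alpha$ and $\beta$, such that the following holds for all large $n$.*

*(i) For any real, compactly supported orthonormal wavelet, every scalewise test of level $\alpha$ has power at most $\alpha+\beta$ against some element of $\mathcal H_1(c_*\varepsilon_n)$.*

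*(ii) For a Daubechies wavelet, some scalewise test of level $\alpha$ has power at least $1-\beta$ against every element of $\mathcal H_1(C_*\varepsilon_n)$.*

**Remark 4.** The exponent does not depend on the number of vanishing moments. It comes from the zero of $v$ at $\pi/2$, which every real orthonormal filter has.

*Proof.* Put $h=n^{-1/(2s+3)}$, so that $\varepsilon_n=h^s$. Steps 1 and 2 prove (i), and Steps 3 to 5 prove (ii).

**Step 1.** We construct a change that is nearly invisible at each scale. Fix a nonzero, odd, smooth function $b$ supported in $(-1,1)$, and set
$$g(\lambda)=\theta h^s\,b\big((|\lambda|-\pi/2)/h\big),\qquad|\lambda|\le\pi .$$
For small $\theta>0$ we have $\|g\|_\infty\le1/2$, and $f_1=1$ and $f_2=1+g$ belong to $\mathcal F$. Their distance is $\theta\|b\|_\infty\varepsilon_n$.

Since $g(\lambda+\pi)=-g(\lambda)$, (1) gives $Lg(2\lambda)=-Gg(2\lambda)=v(\lambda)g(\lambda)$. So $Lg$ and $D_1g$ are $O(\theta h^{s+1})$ and are supported within $2h$ of $\pi$. It follows that $D_2g$ is $O(\theta h^{s+1})$ and is supported within $4h$ of $0$. By (W2), $L^2g=O(\theta h^{s+3})$, and the same bound then holds for $D_jg$, $j\ge3$. In all cases
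$$\|D_jg\|_2\le C\theta h^{s+3/2}=C\theta n^{-1/2}.$$

**Step 2.** Take $X^{(1)}$ and $X^{(2)}$ independent, and $k=\lfloor n/2\rfloor$. By orthonormality of the filters, $\mathbf W_j$ has covariance matrix $2\pi(\mathrm{Id}+E_j)$, where the operator norm of $E_j$ is at most $\|g\|_\infty$. Under the null density $f=1$, its covariance matrix is $2\pi\,\mathrm{Id}$.

The rows and columns of $E_j$ that correspond to filters lying before the break vanish. The block corresponding to filters lying after the break is Toeplitz with symbol $D_jg$. At most $N$ filters straddle the break, and each of their rows and columns has Euclidean norm at most $\|g\|_\infty$. Therefore the Frobenius norm satisfies
$$\|E_j\|_F\le n_j^{1/2}\|D_jg\|_2+\sqrt{2N}\,\|g\|_\infty\le C\theta\,(2^{-j/2}+h^s).$$

The Kullback–Leibler divergence between the two laws of $\mathbf W_j$ is at most $\|E_j\|_F^2/2$. By Pinsker's inequality, their total variation distance is at most $\|E_j\|_F$. There are at most $\log_2n$ scales, so for small $\theta$ these distances add up to at most $\beta$.

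Draw $(\mathbf W_j)_j$ under the alternative. For each $j$, draw $\mathbf W_j'$ given $\mathbf W_j$ according to a maximal coupling with the null law. A scalewise test rejects $(\mathbf W'_j)_j$ with probability at most $\alpha$, and the two families differ with probability at most $\beta$. This proves (i).

**Step 3.** Now take a Daubechies wavelet. We express local averages of an even function $g$ exactly through finitely many of the $D_jg$.

Choose $J$ with $2^{-J}\le h<2^{1-J}$. For each of the $2^J$ odd multiples $x$ of $\pi2^{-J}$ on the circle, put
$$U_x=\{x+t:\ \pi/4\le2^J|t|\le\pi/2\}.$$
Write $\Pi_J(\lambda)=\Pi_{J-1}(\lambda)\,r(2^{J-1}\lambda)$. On the whole interval $2^J|t|\le\pi/2$ we have $|\sin2^{J-1}\lambda|\ge2^{-1/2}$. By Lemma 1, $\Pi_{J-1}$ keeps its sign there and varies by at most a constant factor. On $U_x$, the modulus of $r(2^{J-1}\lambda)$ lies between two positive constants, and its sign changes with that of $t$.

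We can therefore choose a constant $a_x$ so that
$$\chi_x(x+t)=a_x\,\frac{\operatorname{sgn}t}{\Pi_J(x+t)}\,\mathbf 1_{U_x}(x+t)$$
is a probability density, and then $\chi_x\le C2^J$.

Integrate (5) against $\chi_x$. The last term becomes $a_x\int\operatorname{sgn}(t)\,L^Jg(\pi+2^Jt)\,dt$, over a set symmetric about $0$. It vanishes, because $L^Jg$ is even and periodic. Hence
$$\int\chi_x\,g=\sum_{j=1}^J\int w_{j,x}\,D_jg,\tag{17}$$
where $w_{j,x}(2^j\lambda)=2^{-j}\chi_x(\lambda)(\Pi_{j-1}-\Pi_j)(\lambda)$ for $\lambda\in U_x$, and $w_{j,x}=0$ outside $2^jU_x$.

**Step 4.** We bound these weights. For $0\le j\le J$ let $p_{j,x}=\sup_{U_x}|\Pi_j|$, and let $Z_j$ be the set of the $2^j$ odd multiples of $\pi2^{-j}$. By (6),
$$p_{j,x}\le\frac{\pi2^{-j}}{\operatorname{dist}(U_x,Z_j)} .$$
The sets $U_x$ are spaced $2\pi2^{-J}$ apart and stay at distance at least $2^{-J}\pi/4$ from $Z_j$. Summing around each point of $Z_j$, we get
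$$p_{j,x}\le C2^{J-j},\qquad\sum_xp_{j,x}^2\le C\,2^j\sum_{i\ge1}(2^{j-J}i)^{-2}\le C2^{2J-j}.$$
On $U_x$ we have $|\sin2^J\lambda|\ge2^{-1/2}$, so (7) bounds the logarithmic derivatives of $\Pi_0,\dots,\Pi_J$ by $C2^J$. It follows that
$$\sum_x\|w_{j,x}\|_2^2\le C2^{J-j}\sum_x(p_{j-1,x}+p_{j,x})^2\le C2^{3J-2j},\qquad V(w_{j,x})\le C4^{J-j}.\tag{18}$$

**Step 5.** For $j\le J$, let $I_j^{(1)}$ and $I_j^{(2)}$ be the periodograms of the first and of the last $\lfloor2^{-j}n/8\rfloor$ entries of $\mathbf W_j$. Since $2^J=o(n)$, for large $n$ they involve only the first and the last quarter of the sample, respectively. Set
$$Q_{j,x}=\int w_{j,x}\big(I_j^{(1)}-I_j^{(2)}\big).$$
The test rejects if $|Q_{j,x}|>A\varepsilon_n/j^2$ for some $j\le J$ and some $x$.

By (16) and (18), under either hypothesis,
$$\sum_x\operatorname{Var}Q_{j,x}\le C2^{3J-j}/n\le C2^{-j}\varepsilon_n^2 .$$
Let $\Omega$ be the event that $|Q_{j,x}-\mathbb EQ_{j,x}|\le A\varepsilon_n/j^2$ for all $j$ and $x$. Chebyshev's inequality gives
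$$\mathbb P(\Omega^c)\le CA^{-2}\sum_{j\ge1}j^42^{-j}\le\min(\alpha,\beta)$$
for $A$ large enough. This bound uses only the laws of the separate $\mathbf W_j$. Under $\mathcal H_0$ all the means vanish, so the test is scalewise of level $\alpha$.

Under $\mathcal H_1(C_*\varepsilon_n)$, put $g=f_1-f_2$. By (16), (17) and (18),
$$\Big|\sum_{j\le J}\mathbb EQ_{j,x}-\int\chi_x\,g\Big|\le C\,\frac{4^J\log n}n\,\|g\|_\infty\le\frac{\|g\|_\infty}4$$
for large $n$. If $C_*\ge C_0$, then (O) provides an $x$ with $|\int\chi_xg|\ge\|g\|_\infty/2$. For this $x$, $|\sum_j\mathbb EQ_{j,x}|\ge C_*\varepsilon_n/4$. On $\Omega$, failure to reject would imply $\sum_j|\mathbb EQ_{j,x}|\le4A\varepsilon_n$. So the test rejects on $\Omega$ once $C_*>\max(C_0,16A)$. This proves (ii). ∎

### 5.2 Power when the scales are taken jointly

The slow rate in Theorem 4 is due to the separation of the scales. Used jointly, the same coefficients attain the classical supremum norm rate for spectral densities (see Bentkus, 1985). We include the standard argument for comparison.

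**Proposition 1.** *Consider any real, compactly supported orthonormal wavelet, and let $\alpha,\beta\in(0,1)$. There is a constant $C'$ such that, for large $n$, some test based on $(\mathbf W_j)_{j\ge1}$ has level $\alpha$ under $\mathcal H_0$ and power at least $1-\beta$ throughout $\mathcal H_1\big(C'(\log n/n)^{s/(2s+1)}\big)$.*

*Proof.* Put $h=(\log n/n)^{1/(2s+1)}$. Divide the circle into $\lceil1/h\rceil$ equal arcs, and let $w_x$ be the uniform probability density on arc $x$. Let $I^{(1)}$ and $I^{(2)}$ be the periodograms of $\lfloor n/9\rfloor$ consecutive observations in $(n/8,n/4]$ and in $(3n/4,7n/8]$. All estimates below are uniform over both hypotheses.

For a standard Gaussian vector $Y$ and a matrix $H$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P\big(|Y^THY-\operatorname{tr}H|>t\big)\le2\exp\big(-c\min(t^2/\|H\|_F^2,\ t/\|H\|)\big).$$
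With the norm bounds following (16), it shows that all the $\int w_xI^{(i)}$ are simultaneously within $O_P(h^s)$ of their means, which are at most $B$. By (16), the mean of $\int w_x(I^{(1)}-I^{(2)})$ differs from $\int w_x(f_1-f_2)$ by $o(1)\|f_1-f_2\|_\infty$. By (O), comparing $\max_x|\int w_x(I^{(1)}-I^{(2)})|$ with a large multiple of $h^s$ gives the required level and power.

It remains to use only wavelet coefficients. Let $J$ be the largest integer with $N2^J\le n/16$, and replace $X$ by its reconstruction $\tilde X$ from the scales $j\le J$. On the two windows, $\tilde X$ is a function of the $\mathbf W_j$. There $X-\tilde X$ is a combination of a bounded number of orthonormal scaling vectors, with coefficients of bounded variance, so its Euclidean norm is $O_P(1)$.

Each $(\int w_xI^{(i)})^{1/2}$ is a seminorm of the data, bounded by $C(nh)^{-1/2}$ times the Euclidean norm. The replacement therefore changes the statistic by $O_P((nh)^{-1/2})=o_P(h^s)$. ∎

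## 6 Some examples

**Every scale is needed, and variances are not enough.** Fix $J\ge1$. Let $d$ be a nonzero, smooth, even function with integral zero. Require it to vanish near the finitely many points $2^J\lambda$ for which some $r(2^k\lambda)$, $k<J$, is infinite. Then
$$g(\lambda)=(\Pi_{J-1}-\Pi_J)(\lambda)\,d(2^J\lambda)$$
is smooth and even. By (4), $D_Jg=d$ and $D_jg=0$ for $j\ne J$. For small $\theta$, the Gaussian processes with spectral densities $1$ and $1+\theta g$ have the same variance at every scale, and the same law at every scale except $J$.

For the Haar wavelet, an explicit example is the MA(4) spectral density $f=1+\theta\sin^2(\lambda/2)\cos3\lambda$, $0<|\theta|\le1$. Here $Lf=1$ and $D_1f=1-\frac\theta2(\cos\lambda+\cos2\lambda)$, so its wavelet variances are those of white noise.

**The Haar exception occurs for bivariate series.** Cross-spectral densities need not be even. For $|\theta|\le1$, the matrix
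$$\begin{pmatrix}1& i\theta\cot(\lambda/2)\\ -i\theta\cot(\lambda/2)&1/\sin^2(\lambda/2)\end{pmatrix}$$
is the generalized spectral density of a real Gaussian pair made of a white noise and a random walk. The two are dependent when $\theta\ne0$. Yet by Theorem 1, at each single scale their sequences of Haar coefficients are independent. Applied entry by entry, Theorem 1 shows that no other real, compactly supported orthonormal wavelet leaves any ambiguity in a spectral density matrix.

**Theorem 1 does not extend to line spectra for all wavelets.** The choice $v=\cos\lambda\cos2\lambda$ satisfies (W1) and (W3), and so defines an orthonormal wavelet with a filter of length four. Here $u(\pi/4)=u(3\pi/4)=1/2$. Consider two stationary Gaussian sinusoids of equal variance, with frequencies $\pi/4$ and $3\pi/4$. After one step of the algorithm, each gives in both channels a sinusoid of frequency $\pi/2$ with that same variance. The two processes therefore have the same law at every scale.
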